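# The Price of Centroid Bounds for Fuzzy Priors and Posteriors

Claude

*Autonomous unpublished manuscript*

***Abstract*—An additive fuzzy system with nonnegative if-part sets keeps its output between its extreme then-part centroids. Positive centroids thus certify that a fuzzy prior is positive and give bounds on the fuzzy posterior. We find what such certificates cost for systems with one input and constant centroids. Let the prior be any nonconstant analytic function on a compact interval and keep the centroids in its range. Then $m$ Gaussian or Laplace rules have mean absolute error at least $\exp(-C\sqrt m\log m)$ for all centers, widths, and weights. A construction attains uniform error $C\exp(-c\sqrt m)$. So the rate is sharp up to the factor $\log m$ in the exponent. Nonnegative centroids alone force the same lower bound for the beta(8,5) prior and its binomial posteriors. Yet twelve Gaussian rules with signed centroids approximate that prior to any accuracy. The cost depends on set shape. Sinc rules represent the beta(8,5) prior exactly with nonnegative centroids while five other standard shapes cannot. Hyperbolic-tangent rules approximate a normal prior geometrically when no centroid may exceed its peak while Gaussian rules cannot.**

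## I. Centroid Bounds in Fuzzy Bayesian Inference

Fuzzy rules can stand in for the prior and the likelihood in Bayesian inference. Osoba, Mitaim, and Kosko [1] proved that uniform approximation of these two factors passes to the posterior. They also bounded the fuzzy posterior $F$ on a parameter interval $D$ by the extreme products of prior and likelihood centroids [1, Corollary 2.1]:

$$\frac{c_{\min}}{|D|\,c_{\max}}\le F(\theta|x)\le\frac{c_{\max}}{|D|\,c_{\min}}.\tag{1}$$

This bound assumes positive centroids. It is most informative when the centroids stay within the range of the functions that they model. Both conditions look harmless. The two-rule Watkins representation [2] uses only the infimum and supremum of the prior as centroids. But it builds the prior into its if-part sets. We show that the conditions are costly when the sets have a standard shape.

The opening example of [1] shows the effect. It is the beta prior

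$$h(\theta)=3960\,\theta^7(1-\theta)^4,\qquad 0\le\theta\le1.\tag{2}$$

Twelve Gaussian rules approximate (2) as closely as we like if their centroids can have either sign. Nonnegative centroids raise the number of rules needed for error $\epsilon$ to $(\log(1/\epsilon))^{2-o(1)}$. Table I lists our bounds for all six set shapes in [1].

**TABLE I.** Least uniform error for the prior (2) with $m\ge2$ rules and nonnegative centroids

| If-part sets | Error |
|---|---|
| Sinc | $0$ if $m\ge12$ |
| Hyperbolic tangent | at least $\exp(-Cm\log m)$ |
| Cauchy | at least $\exp(-C\sqrt m)$ |
| Gaussian or Laplace | between $\exp(-C\sqrt m\log m)$ and $C\exp(-c\sqrt m)$ |
| Triangle | at least $c\,m^{-3}$ |

Root-exponential rates usually signal a singular target. They govern rational approximation of $|\theta|$ [3] and exponential-sum approximation of $1/\theta$ on a half line [4]. Recent work finds the sharp rate for piecewise analytic targets and unnormalized sums of Gaussians with free widths [5]. Our targets are analytic and our approximators have a free denominator. So those lower bounds do not apply. Ratios of positive exponential sums are dense among positive continuous functions on compact intervals [6]. We know of no earlier lower bound of root-exponential type for such ratios. Earlier comparisons of set shapes used simulation [7] or Fourier estimates within a restricted class of sets [8].

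Section II writes fuzzy systems as positive ratios. Section III gives the main lower bound and a nearly matching construction. Section IV treats the other set shapes. The Appendix contains all proofs.

## II. Additive Fuzzy Systems and Positive Ratios

### A. SAM Fuzzy Systems

A standard additive model (SAM) with $m$ rules has output

$$F(\theta)=\frac{\sum_{j=1}^m V_ja_j(\theta)c_j}{\sum_{j=1}^m V_ja_j(\theta)}.\tag{3}$$

The centroids $c_j$ are real constants. The volumes $V_j>0$ absorb the rule weights. The denominator must be positive on the compact interval $D$.

Put $u=(\theta-\mu_j)/d_j$ for any real center $\mu_j$ and any width $d_j>0$. The set function $a_j$ is $e^{-u^2}$ for Gaussian sets and $e^{-|u|}$ for Laplace sets. It is $1/(1+u^2)$ for Cauchy sets, $\sin u/u$ for sinc sets, and $1+\tanh(-u^2)$ for hyperbolic-tangent sets. Triangle sets can be asymmetric. A SAM is *in range* for $h$ if all its centroids lie in $[\min_Dh,\max_Dh]$.

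### B. Positive Ratios

A *positive ratio* is a quotient $P/Q$ of two nonempty finite sums of terms $e^{q(\theta)}$. Each exponent $q$ is a real piecewise polynomial of degree at most two. The ratio has *size* $n$ if all its exponents together have at most $n$ pieces. Positive scaling and affine changes of variable preserve the size.

Suppose that a SAM has $m$ Gaussian or Laplace rules and nonnegative centroids. Then it is zero or a positive ratio of size $4m$. The two shapes can mix in one rulebase.

## III. The Root-Exponential Barrier

### A. The Positive Ratio Theorem

The obstacle is that a positive ratio must imitate a zero without subtraction.

**Theorem 1:** *Positive Ratio Theorem.* For each integer $p\ge1$ there is a constant $C$ with the following property. Let $F$ be a positive ratio of size $n\ge2$ and put $\epsilon=n^{-C\sqrt n}$. Then

$$\left|F(\theta)/\theta^p-1\right|\ge\epsilon\tag{4}$$

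throughout some subinterval of $[\epsilon,1]$ of length $\epsilon$.

The constant does not depend on any parameter of $F$. The proof has two parts. The first shows that $k$ terms cannot beat error $n^{-Ck}$ at one scale. It deconvolves the error until one term becomes a spike. Positivity keeps that spike from canceling. We hide a small oscillation under the spike and obtain more sign changes than a sum of Gaussians allows. The sign count comes from Kalai, Moitra, and Valiant [9]. The alternation step follows the classical pattern of de la Vallée Poussin. The second part examines about $\sqrt n$ scales. Terms that matter at one scale fuse into a tight cluster at the next. So some scale has only $O(\sqrt n)$ effective terms.

**Corollary 1.1:** Let $\varphi$ be a function on $(0,b]$ with $\varphi(\theta)=\kappa\theta^p(1+O(\theta))$ as $\theta\to0$ for some $\kappa>0$ and integer $p\ge1$. Then some $C=C(\varphi,b)$ has the following property. Every positive ratio $F$ of size $n\ge2$ obeys $|F-\varphi|\ge\epsilon$ on a subinterval of $[\epsilon,b]$ of length $\epsilon=n^{-C\sqrt n}$.

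### B. Fuzzy Priors

Every nonconstant analytic prior approaches its extreme values to finite order. So the barrier applies to all of them.

**Theorem 2:** *Centroid Saturation Theorem.* Let $h$ be nonconstant and real-analytic on a neighborhood of $D$. There are constants $c,C>0$ that depend only on $h$ and $D$ such that the following hold for $m\ge2$.

(a) Let $F$ have $m$ Gaussian or Laplace rules. Suppose that all its centroids are at least $\min_Dh$ or that all are at most $\max_Dh$. Then

$$\int_D|F-h|\,d\theta\ge\exp(-C\sqrt m\log m).\tag{5}$$

(b) Some in-range SAM with at most $m$ Gaussian rules of one common width has

$$\max_D|F-h|\le C\exp(-c\sqrt m).\tag{6}$$

(c) Let $0<\epsilon,\delta\le1/2$. Then at most $C\log(1/\delta)\log(1/\epsilon)$ such rules give uniform error $\epsilon$ with all centroids within $\delta$ of the range of $h$.

Parts (b) and (c) also hold for Laplace rules with unequal widths.

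Bound (5) implies a bound of the same form for the mean-squared error used in [1]. Part (c) shows that the cost comes from the tightness of the certificate. Any fixed slack $\delta$ restores geometric convergence. The construction combines Gauss–Hermite moment matching as in [10] with the geometric meshes of variable-degree splines [11].

Signed centroids can remove the cost altogether. Let $h$ be the polynomial (2) and choose $c_0,\dots,c_{11}$ so that the numerator below equals $12\,h((e^{\eta\theta}-1)/\eta)$. Then

$$\frac{\sum_{j=0}^{11}c_je^{j\eta\theta}}{\sum_{j=0}^{11}e^{j\eta\theta}}\to h(\theta)\quad\text{uniformly on }[0,1]\text{ as }\eta\to0.\tag{7}$$

Multiplying both sums by $e^{-\theta^2}$ turns (7) into a twelve-rule Gaussian SAM.

### C. Fuzzy Posteriors

Bayesian normalization does not repair the error.

**Theorem 3:** Let $f(\theta|x)$ be the posterior for a beta$(\alpha,\beta)$ prior and fixed binomial data $x$. Suppose that $\alpha$ or $\beta$ is an integer of at least $2$. Let the fuzzy prior $H$ have $m_1$ Gaussian or Laplace rules and nonnegative centroids. Let $G(x|\theta)$ be such a SAM in $\theta$ with $m_2$ rules. Or let $G$ be the exact likelihood and put $m_2=1$. Suppose that $m=m_1m_2\ge2$ and $Z=\int_0^1HG\,d\theta>0$. Then

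$$\int_0^1\left|HG/Z-f(\theta|x)\right|d\theta\ge\exp(-C\sqrt m\log m)\tag{8}$$

where $C$ depends only on the prior and the data.

The hypothesis covers all four beta priors in the simulations of [1].

## IV. The Effect of Set Shape

### A. Shapes That Avoid the Barrier

**Theorem 4:** (a) Let $D=[0,1]$ and $m=n+1\ge2$. Fix sinc sets with centers $j/n$, common width $1/(\pi n)$, and volumes $\binom nj$ for $j=0,\dots,n$. This SAM represents each polynomial $A$ of degree at most $n$ exactly with centroids $A(j/n)$. It approximates each function analytic near $D$ with in-range centroids and uniform error at most $Ce^{-cm}$. The constants depend on the function.

(b) Let $h(\theta)=e^{-\theta^2}$ on any compact interval. Then $m\ge2$ hyperbolic-tangent rules with centroids in $\{0,1\}$ give uniform error at most $2^{3-m}$.

Part (a) is the barycentric Lagrange formula in fuzzy form. Berrut [12] linked such formulas to sinc interpolation. Sinc sets take negative values. So their centroids no longer bound the output and (1) need not hold.

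Part (b) keeps the certificate. It extends to any normal prior by scaling. A hyperbolic-tangent set lies within a factor of two of a Gaussian set. Yet Theorem 2(a) forbids geometric convergence for Gaussian rules under the same centroid bound when the mode lies in $D$. So Theorem 1 depends on the exact form of the sets and does not follow from their size or tails.

### B. Lower Bounds for the Remaining Shapes

**Theorem 5:** Let $h$ be the prior (2). Let $F$ have $m\ge2$ rules and nonnegative centroids. Then $\max_{[0,1]}|F-h|$ is at least $\exp(-C\sqrt m)$ for Cauchy sets. It is at least $\exp(-Cm\log m)$ for hyperbolic-tangent sets and at least $cm^{-3}$ for triangle sets.

The Cauchy case adapts Newman's argument [3]. We do not claim that these three bounds are sharp. Theorems 2, 4, and 5 together give Table I.

## V. Conclusion

Centroid bounds carry a price in rules. In-range Gaussian or Laplace SAMs need $(\log(1/\epsilon))^{2-o(1)}$ rules to reach error $\epsilon$ for every nonconstant analytic prior on a compact interval. Order $\log^2(1/\epsilon)$ rules suffice. No tuning of centers, widths, or volumes evades the lower bound. A change of set shape can evade it. The sinc result agrees with the empirical ranking in [1] but concerns best approximation and says nothing about which rules gradient descent finds. It remains open whether the factor $\log m$ in (5) is necessary.

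## Appendix: Proofs of Theorems

Constants can change from line to line. Let $\phi_v$ be the centered normal density with variance $v$ and let $\phi_0$ be a unit atom. Write $\hat\mu(s)=\int e^{sy}d\mu(y)$ for a signed measure whose total variation has all exponential moments.

A measure has at most $S$ sign changes if the line splits into $S+1$ consecutive intervals on each of which it has one sign. Single points count as intervals. We use the classical fact [13] that $\hat\mu$ and $\mu*\phi_v$ then also have at most $S$ sign changes. The first lemma is a variant of the count in [9].

**Lemma 1:** Let $\mu$ have at most $S$ sign changes. Let $\pi_1,\dots,\pi_r$ be real polynomials of degree at most $p$. Let $b_j$ be real and let $\lambda_j>t$. Then

$$e^{-ts^2/2}\hat\mu(s)+\sum_{j=1}^r\pi_j(s)e^{b_js-\lambda_js^2/2}$$

has at most $S+2(p+1)r$ sign changes.

**Proof:** Replace $\pi_j(s)$ with $\pi_j((e^{\eta s}-1)/\eta)$. Its product with $e^{b_js}$ is $\hat\nu_j$ for a measure $\nu_j$ with at most $p+1$ atoms. Order the terms so that $\lambda_1\le\dots\le\lambda_r$. Then

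$$e^{-ts^2/2}\hat\mu+e^{-\lambda_1s^2/2}\hat\nu_1=e^{-\lambda_1s^2/2}\hat\mu_1,\qquad \mu_1=\mu*\phi_{\lambda_1-t}+\nu_1.$$

Convolution adds no sign changes and each atom adds at most two. Repeat this step for the other terms. Then let $\eta\to0$. Any strict sign alternation of the limit would persist for small $\eta$. Q.E.D.

**Lemma 2:** *One scale.* Fix an integer $p\ge1$ and let $2\le k\le n$. Let $P/Q$ be a positive ratio with at most $k$ terms in all and with one piece per exponent. Let $J\subset[1,2]$ be an interval of length at least $n^{-4}$. Then $|P(z)/Q(z)-z^p|\ge n^{-C_0k}$ on a subinterval of $J$ of length $n^{-C_0}$. The constant $C_0$ depends only on $p$.

**Proof:** *Step 1: Normalize.* Put $\ell=n^{-7}$. Crossings of the exponents of $Q$ cut $J$ into at most $k^2$ intervals. So one term of $Q$ is largest throughout an interval of length $2\ell$. Divide $P$ and $Q$ by that term.

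We are done if $P/Q>2^p+1$ on the whole first half of this interval. Otherwise pick $z_0$ there with $P/Q\le2^p+1$. Put $s=z-z_0$ and

$$E(s)=P-(z_0+s)^pQ.$$

We have $1\le Q\le k$ for $0\le s\le\ell$. So it suffices to bound $|E|$ from below on a subinterval of $[0,\ell]$.

Each term has the form $we^{bs-\lambda s^2/2}$ with $w>0$. The weights $w$ sum to the value of $P+Q$ at $s=0$. This is at most $(2^p+2)k$. One term of $Q$ has $(w,b,\lambda)=(1,0,0)$.

*Step 2: Deconvolve.* Let $\tau=c_0n^{-2}$ for a small $c_0\le1/4$ that depends only on $p$. Split $[\tau,2\tau)$ into $k+1$ equal parts. One part contains no $\lambda$. Let $t$ be its midpoint. Call a term *wide* if $\lambda<t$ and *narrow* if $\lambda>t$.

A wide term equals $e^{-ts^2/2}$ times the transform of $w\phi_{t-\lambda}(y-b)$. Let $\tilde P$ and $\tilde Q$ be the sums of these functions of $y$ over the wide terms of $P$ and $Q$. Define

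$$u=\tilde P-(z_0-\partial_y)^p\tilde Q.$$

The wide terms contribute exactly $e^{-ts^2/2}\hat u(s)$ to $E$. Suppose that there are $k_1$ of them. Then $u$ is a sum of $k_1$ Gaussians with polynomial factors of degree at most $p$. Lemma 1 with $\mu=0$ shows that $u$ has at most $2(p+1)k_1$ sign changes.

*Step 3: The spike does not cancel.* Positivity gives

$$\tilde Q(0)\ge\phi_t(0)\ge(4\pi\tau)^{-1/2},\qquad\int(\tilde P+\tilde Q)\,dy\le(2^p+2)k.$$

Fix a smooth $\zeta$ with $0\le\zeta\le1$ that equals $1$ near $0$ and vanishes for $y\ge1$. Put

$$\psi(y)=\frac{y^{p-1}}{(p-1)!}e^{-z_0y}\zeta(y)\quad\text{for }y\ge0$$

and put $\psi=0$ for $y<0$. Then $(z_0+\partial_y)^p\psi$ is a unit atom at $0$ plus a function bounded by a constant that depends only on $p$. Integration by parts gives

$$-\int\psi u\,dy\ge\tilde Q(0)-Ck\ge n(4\pi c_0)^{-1/2}-Cn\ge2$$

if $c_0$ is small enough. The function $\psi$ lies between $0$ and $1$ and vanishes outside $[0,1]$. So $u(y_0)\le-2$ for some $y_0\in[0,1]$.

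All variances $t-\lambda$ of wide terms are at least $\tau/(2k+2)$. Hence $|u'|\le n^C$. Thus $u\le-1$ on $[y_0,y_0+\eta]$ for some $\eta=n^{-C}$.

*Step 4: Hide an oscillation.* Put $N=2(p+1)k+1$ and $\omega=\eta/(N+1)$. The function

$$\xi(s)=2\,\frac{e^{\omega s}-1}{e^{\omega\ell}-1}-1$$

maps $[0,\ell]$ onto $[-1,1]$ with $0<\xi'\le6/\ell$. Expand the Chebyshev polynomial as $T_N(\xi(s))=\sum_{l=0}^Nv_le^{l\omega s}$. The absolute coefficients of $T_N$ sum to at most $3^N$. So $|v_l|\le(15/(\omega\ell))^N$. Put $\gamma=\frac12(\omega\ell/15)^N$.

Let $v(y)=\gamma v_l$ on $[y_0+l\omega,y_0+(l+1)\omega)$ and let $v=0$ elsewhere. Then $|v|\le1/2$. So $u+v$ has the same sign as $u$ everywhere. Define

$$E_1(s)=e^{-ts^2/2}\hat v(s)=\gamma\,T_N(\xi(s))\,e^{-ts^2/2}\int_{y_0}^{y_0+\omega}e^{sy}dy.\tag{9}$$

Apply Lemma 1 to the density $u+v$ and the narrow terms. It shows that $E+E_1$ has at most $2(p+1)k=N-1$ sign changes.

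But $T_N$ has $N+1$ alternating extrema $\pm1$ on $[-1,1]$ and obeys $|T_N'|\le N^2$ there. So $[0,\ell]$ contains $N+1$ ordered intervals of length $\ell/(12N^2)$ on which $T_N(\xi)$ has alternating signs and magnitude at least $1/2$. Equation (9) gives $|E_1|\ge\gamma\omega/4$ on them.

Suppose that each of these intervals held a point with $|E|<\gamma\omega/4$. Then $E+E_1$ would have $N$ sign changes. This is impossible. So $|E|\ge\gamma\omega/4\ge n^{-Ck}$ throughout one of them. Q.E.D.

**Lemma 3:** *Some scale has few terms.* Fix $B\ge1$ and let $n$ be large in terms of $B$. Put $K=\lceil\sqrt n\rceil$ and $\delta=n^{-B}$. Let $F=P/Q$ be a positive ratio of size $n$. Then there are a scale $r\in[n^{-(2B+7)K},1/2]$, an interval $J\subset[1,2]$ of length at least $n^{-4}$, and a positive ratio $F_1$ with at most $3K$ one-piece terms such that

$$|F_1(z)/F(rz)-1|\le100\,\delta^K\quad\text{on }J.\tag{10}$$

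**Proof:** Regard each piece as a polynomial on the whole line. Define the seminorm $\|q\|_r=|q_1|r+|q_2|r^2$ for $q=q_0+q_1\theta+q_2\theta^2$. It obeys $\|q\|_{r/R}\le\|q\|_r/R$ for $R\ge1$.

*Step 1: Choose an interval at each scale.* Fix $r$. Remove from $[1,2]$ each $z$ for which $rz$ is a breakpoint or a crossing of two distinct polynomials among the pieces. For each pair of pieces with $\|q-q'\|_r>n^6$ also remove the set where $|q(rz)-q'(rz)|\le2n$.

Such a set consists of at most two intervals. Three-point interpolation on one of length $L$ gives $\|q-q'\|_r\le Cn/L^2$. So $L\le Cn^{-5/2}$. We have thus removed $O(n^2)$ points and intervals of total length $O(n^{-1/2})$. An interval $J$ of length at least $n^{-4}$ remains.

Each term uses a single piece on $rJ$. One piece is largest there in $P$ and one is largest in $Q$. Call a piece in use *active* if it lies within $\|\cdot\|_r$-distance $n^6$ of the largest piece of its own sum. Every other piece in use stays more than $2n$ below the largest piece. So dropping these pieces changes each sum by a relative amount of at most $ne^{-2n}$.

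*Step 2: Merge groups.* Put $R=12n^6/\delta^2$ and visit the scales $r_i=R^{-i}/2$ for $i=0,\dots,K-1$. Start with each piece in its own group. At step $i$ merge all groups that contain an active piece of $P$. Do the same separately for $Q$.

Every group has $\|\cdot\|_{r_i}$-diameter at most $\delta^2/4$ just before step $i$. This follows by induction. A merged group has diameter at most $2n^6+\delta^2/2\le3n^6$. Passing to $r_{i+1}$ divides that bound by $R$.

Let $\Phi$ be the sum of $\min(|\mathcal G|,K)$ over all groups $\mathcal G$. It starts at no more than $n$ and stays nonnegative. Let $k_i$ be the part of this sum that comes from groups with an active piece just before step $i$. That step replaces these groups with two groups. So it lowers $\Phi$ by at least $k_i-2K$. Summing over the $K$ steps gives an $i$ with

$$k_i\le2K+n/K\le3K.$$

Take $r=r_i$ and its interval $J$. Use the groups from just before step $i$.

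*Step 3: Compress each group.* Factor one member out of the sum of the active terms of a group. What remains is $\sum_jw_je^{\chi_j(z)}$ with $w_j>0$. Each $\chi_j$ is a quadratic with no constant term whose absolute coefficients sum to at most $\delta^2/4$.

We have $|\chi_j|\le1$ on the complex disc $|z|\le2/\delta$. Cauchy's estimate then shows that the first $K$ Taylor terms approximate $e^{\chi_j}$ within $6\delta^K$ for $|z|\le2$. Carathéodory's theorem for cones in $\mathbb R^K$ gives a nonnegative reweighting of at most $K$ of the terms that preserves the first $K$ Taylor coefficients of the sum. In particular it preserves $\sum_jw_j$.

The reweighting changes the sum by at most $12\delta^K\sum_jw_j$. The sum itself is at least $e^{-1}\sum_jw_j$ on $J$. So the relative change is at most $33\delta^K$. At most $k_i$ terms remain in all. Finally $ne^{-2n}\le\delta^K$ for large $n$. This gives (10). Q.E.D.

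**Theorem 1:** A positive ratio of size $n$ obeys (4) on a subinterval of $[\epsilon,1]$ of length $\epsilon=n^{-C\sqrt n}$.

**Proof:** We can assume that $n$ is large because enlarging $C$ covers the other cases. Apply Lemma 3 with $B=3C_0+1$. Then apply Lemma 2 to $F_1/r^p$ with $k=3K$. This gives an interval of length $n^{-C_0}$ in $[1,2]$ on which

$$|F_1(z)/(rz)^p-1|\ge2\epsilon_0,\qquad\epsilon_0=2^{-p-1}n^{-3C_0K}.$$

Suppose that $|F(rz)/(rz)^p-1|<\epsilon_0$ at a point of this interval. Then (10) bounds the left side above by $\epsilon_0+200\delta^K$. This is less than $2\epsilon_0$ for large $n$ and gives a contradiction. So $|F(\theta)/\theta^p-1|\ge\epsilon_0$ on an interval of length $rn^{-C_0}$ in $[r,2r]$. Both $r$ and $\epsilon_0$ are at least $n^{-C\sqrt n}$. Q.E.D.

**Corollary 1.1:** The bound extends to any $\varphi$ with a zero of integer order at $0$.

**Proof:** Take $\epsilon$ from Theorem 1 and put $\rho=c\epsilon$. Choose $c$ so small that $\rho\le b$ and $|\varphi(\theta)/(\kappa\theta^p)-1|\le\epsilon/2$ on $(0,\rho]$. Apply Theorem 1 to $F(\rho\theta)/(\kappa\rho^p)$. Then $|F-\varphi|\ge\kappa(\rho\epsilon)^p\epsilon/2$ on a subinterval of $[\rho\epsilon,\rho]$ of length $\rho\epsilon$. Enlarge $C$. Q.E.D.

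**Lemma 4:** Let $\varphi$ be holomorphic for $|s|\le6$ and real on the real axis. Suppose that $|\varphi-\varphi(0)|\le\Delta$ on this disc. Then for each $n\ge1$ some ratio (3) with $n$ exponential set functions $e^{b_js}$ has centroids within $\Delta$ of $\varphi(0)$. Its error is at most $2\Delta e^{-n}$ for real $|s|\le e^{-3}$.

**Proof:** Normalize so that $\varphi(0)=0$ and $\Delta=1$. The Taylor coefficients obey $|\varphi_l|\le6^{-l}$. Let $Y$ be normal with mean $0$ and variance $1/n$. The scaled Hermite polynomials $H_l(y)=\mathbb E(y+iY)^l$ are real and satisfy

$$\mathbb E[e^{nsY}H_l(Y)]=e^{ns^2/2}s^l.\tag{11}$$

We have $(\mathbb E|Y|^l)^{1/l}\le\sqrt{l/n}$. So $|H_l(y)|\le3^l$ for $|y|\le2$ and $l\le n$. Thus $\chi=\sum_{l=1}^n\varphi_lH_l$ obeys $|\chi|\le1$ on $[-2,2]$.

The $n$-point Gauss–Hermite rule for $Y$ has positive weights $w_j$ and is exact through degree $2n-1$. Its nodes $y_j$ lie in $[-2,2]$ because they are the eigenvalues of a tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{l/n}\le1$. Put

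$$P=\sum_jw_j\chi(y_j)e^{ny_js},\qquad Q=\sum_jw_je^{ny_js}.$$

Exactness and (11) show that $P$ and $Q$ match $e^{ns^2/2}\varphi$ and $e^{ns^2/2}$ through order $n-1$. So $P-\varphi Q$ vanishes to order $n$ at $0$. It is at most $2e^{2n}$ in modulus on $|s|=1$. The Schwarz lemma gives $|P-\varphi Q|\le2e^{-n}$ for $|s|\le e^{-3}$. Jensen's inequality gives $Q\ge1$ for real $s$. Q.E.D.

**Theorem 2:** Analytic priors obey the lower bound (5), the upper bound (6), and the slack bound (c).

**Proof:** (a) Suppose that all centroids are at least $\min h$. The claim is immediate if $F$ is constant. Otherwise $F-\min h$ is a positive ratio of size $4m$. The function $h-\min h$ has a zero of finite order in $D$. Translate this zero to $0$ and reflect if needed. Corollary 1.1 gives (5). The other case uses $\max h-F$ and $\max h-h$.

(c) Put $M(\theta)=\min(h(\theta)-\min h,\ \max h-h(\theta))$. It has finitely many zeros in $D$. Let $\sigma(\theta)$ be the distance from $\theta$ to the nearest one.

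Near such a zero of order $p$ we have $M\ge c\sigma^p$. We also have $|h(z)-h(\theta)|\le C\sigma^{p-1}|z-\theta|$ for complex $z$ with $|z-\theta|\le\sigma$. Away from the zeros $M$ has a positive lower bound. And $h'$ is bounded on a complex neighborhood of $D$. So a small $c$ gives

$$|h(z)-h(\theta)|\le M(\theta)+\delta\quad\text{if }|z-\theta|\le c\max(\sigma(\theta),\delta).$$

Rescale this disc and apply Lemma 4 with $n=O(\log(1/\epsilon))$. We get a local SAM whose centroids lie within $\delta$ of the range of $h$. Its error is at most $\epsilon/2$ on an open interval around $\theta$ of radius $c'\max(\sigma(\theta),\delta)$. Some $O(\log(1/\delta))$ such intervals $U_i$ cover $D$. Let $P_i/Q_i$ be their SAMs.

Discard redundant intervals and split $D$ into consecutive closed intervals $D_i\subset U_i$. Take a convex piecewise linear function with a kink at each junction. Let $L_i$ be its affine piece on $D_i$. Put

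$$F=\frac{\sum_ie^{TL_i}P_i}{\sum_ie^{TL_i}Q_i}.$$

This is a SAM with exponential set functions and the same centroids. It is a convex combination of the bounded functions $P_i/Q_i$. The weight of $P_i/Q_i$ tends to zero uniformly on $D\setminus U_i$ as $T\to\infty$. So the error is at most $\epsilon$ for large $T$.

Multiplying both sums by $e^{-\theta^2}$ gives Gaussian sets of a common width. Multiplying instead by $e^{-\Lambda\theta}$ for large $\Lambda$ makes every exponential decreasing. These are Laplace sets centered at the left endpoint of $D$.

(b) Take $\delta=\epsilon$ in (c) and clip the centroids to the range of $h$. This changes $F$ by at most $\epsilon$. So $O(\log^2(1/\epsilon))$ in-range rules give error $2\epsilon$. Q.E.D.

**Theorem 3:** The fuzzy beta posterior obeys (8).

**Proof:** By symmetry let $\alpha\ge2$ be an integer. The prior $h$ and the posterior $f$ then have zeros of integer order at $0$.

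Suppose that $G$ is a SAM. Each product of two set functions has an exponent with at most three pieces. So $HG/Z$ is a positive ratio of size $6m$. Apply Corollary 1.1 to $f$.

Suppose instead that $G$ is the exact likelihood $g$. Write $f=gh/Z_0$. Then $|HG/Z-f|=g\,|H/Z-h/Z_0|$. Apply Corollary 1.1 to $H/Z$ and $h/Z_0$ with $b=1/2$. The binomial likelihood obeys $g\ge c\epsilon^x$ on the resulting subinterval of $[\epsilon,1/2]$ where $x$ is the number of successes. Integration gives (8). Q.E.D.

**Theorem 4:** Sinc rules represent polynomials exactly. Hyperbolic-tangent rules approximate $e^{-\theta^2}$ geometrically.

**Proof:** (a) Put $s=n\theta$. Then $a_j=(-1)^j\sin(\pi s)/(\pi(s-j))$. Partial fractions give

$$\sum_{j=0}^n\binom njA(j/n)a_j(\theta)=W(s)A(\theta),\qquad W(s)=\frac{(-1)^nn!\sin\pi s}{\pi\prod_{j=0}^n(s-j)}.$$

The function $W$ has only removable singularities. It has no zeros on $[0,n]$ and $W(0)=1$. The case $A=1$ shows that $W$ is the SAM denominator. So $F=A$.

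Bernstein's theorem approximates an analytic $h$ within $Ce^{-cn}$ by a polynomial of degree $n$. Contract that polynomial toward the midpoint of the range of $h$ until its values on $D$ lie in the range. This at most doubles the error bound.

(b) Put $n=m-1$ and $y=\theta^2$. For $l=0,\dots,n-1$ use the set $2/(1+e^{2^ly})$ with volume $2^{l-1}$ and centroid $1$. Their weighted sum telescopes:

$$S_n=\sum_{l=0}^{n-1}\frac{2^l}{e^{2^ly}+1}=S-\frac{2^n}{e^{2^ny}-1},\qquad S=\frac1{e^y-1}.$$

Add one rule with volume $1$ and centroid $0$. The output tends uniformly to $S_n/(1+S_n)$ as the width of this rule grows. The target is $S/(1+S)$.

Put $w=2^ny$. We have $1+S\ge2^n/w$ and hence $1+S_n\ge2^n(1/w-1/(e^w-1))$. So

$$0\le\frac{S-S_n}{(1+S)(1+S_n)}\le\frac{2^{-n}w^2}{e^w-1-w}\le2^{1-n}.$$

Continuity covers $y=0$. A large enough finite width gives total error at most $2^{3-m}$. Q.E.D.

**Theorem 5:** The Cauchy, hyperbolic-tangent, and triangle rows of Table I hold.

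**Proof:** Let $\epsilon$ be an upper bound on the uniform error. We can assume that $\epsilon$ is small.

*Cauchy sets.* Here $F$ is rational of degree at most $2m-2$ and is nonnegative on the whole line. Put $B=(F-h)/(F+h)$. The polynomial $h$ is negative for $\theta<0$. So $|B|\ge1$ there. We also have $|B|\le\sqrt\epsilon$ on $I=[\epsilon^{1/14},1/2]$.

The quotient $B(\theta)/B(-\theta)$ is up to sign a product of at most $4m+18$ factors $(\theta-z)/(\theta+z)$ with complex $z$. Each factor has modulus at least $\big|\theta-|z|\big|/(\theta+|z|)$. So

$$\int_I\log\left|\frac{\theta-z}{\theta+z}\right|\frac{d\theta}\theta\ge\int_0^\infty\log\left|\frac{t-1}{t+1}\right|\frac{dt}t=-\frac{\pi^2}2.$$

Summing over the factors gives $\log^2(1/\epsilon)\le Cm$.

*Hyperbolic-tangent sets.* Each set lies between $e^{-2u^2}$ and $2e^{-2u^2}$. So $\log F$ is within $O(\log m)$ of a difference of two maxima of at most $m$ quadratics. Each maximum has at most $2m-1$ pieces because two quadratics cross at most twice.

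We also have $\log F=7\log\theta+O(1)$ on $[\epsilon^{1/7},1/2]$. So one quadratic is within $O(\log m)$ of $7\log\theta$ on some interval $[r,Rr]$ with $R^{4m}\ge\epsilon^{-1/7}/2$. Suppose that $R\ge2$. Then this quadratic is within $O(\log m)$ of $7\log(Rr)$ on $[Rr/2,Rr]$. Three-point interpolation extends that bound to $[0,Rr]$. Evaluation at $r$ gives $\log R=O(\log m)$. Thus $\log(1/\epsilon)\le Cm\log m$ in either case.

*Triangle sets.* Fix an interval around the mode $7/11$ on which $|2h'h'''-3h''^2|\ge c$. The SAM has at most $3m$ breakpoints. So it is a ratio of two affine functions on a subinterval of length $3s$ with $s=c'/m$. Its values at four points with spacing $s$ obey the cross-ratio identity

$$3(F_2-F_0)(F_3-F_1)-4(F_3-F_0)(F_2-F_1)=0.$$

Taylor expansion shows that the same expression for $h$ equals $(2h'h'''-3h''^2)s^4+O(s^5)$. The two expressions differ by at most $C(\epsilon s+\epsilon^2)$. So $\epsilon\ge cs^3$ if $c'$ is small enough. Q.E.D.
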